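# On the Breakdown of Edge Multiscale Spaces and the Optimal Dimension of Continuous Families of Coarse Spaces for Helmholtz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge multiscale (EMs) coarse spaces for the Helmholtz equation consist of local solutions. On large subdomains they can have far fewer than $k^d$ unknowns, where $k$ is the wavenumber and $d$ the spatial dimension. We ask whether so small a space can give a reliable Galerkin coarse problem throughout an interval $[k_1,k_2]$ of wavenumbers. For the interior impedance problem, let $M$ be the number of Neumann eigenvalues in $[k_1^2,k_2^2]$. We prove that every $n$-dimensional Galerkin space depending continuously on $k$ breaks down at least $M-n$ times in the interval, counted with multiplicity. At a breakdown, either the coarse matrix is singular or some boundary datum produces a relative error of at least 100% on the boundary. The threshold $n=M$ is exact. The least dimension that achieves a fixed boundary accuracy is asymptotic to the Weyl number as $k_2\to\infty$.

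For EMs spaces whose subdomains have non-overlapped cores, we bound the number of breakdowns from below independently of the level parameter $\ell$. For a fixed decomposition and large $\ell$, the coarse projection at a breakdown either does not exist or has norm at least $c2^{\ell}$. If the subdomains at the physical boundary carry all fine-grid traces, the hybrid Schwarz preconditioner is then undefined or has an error operator of norm at least $c2^{\ell/2}$. For large $\ell$ and standard partitions of unity, $O((k_2H)^d)$ bubble functions per subdomain of size $H$ remove all breakdowns.

**AMS subject classifications:** 65F08, 65N12, 65N30, 65N55

**Key words:** Helmholtz equation, coarse space, edge multiscale space, hybrid Schwarz preconditioner, spurious resonance, Weyl law

## 1 Introduction

A two-level Schwarz method for the Helmholtz equation relies on its coarse problem to carry waves across the domain. This problem is indefinite and grows with the wavenumber. It is therefore important to know how small it can be.

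Piecewise polynomial coarse spaces must resolve the wavelength and control the pollution error [14]. Spaces of local solutions promise more, since their unknowns are attached to surfaces. Examples are the partition of unity method [21], the spectral spaces of [16, 18, 19], and the EMs spaces of [12]. Fu, Gong, Li and Wang [10] used the latter in a hybrid Schwarz preconditioner (EMs-HS), and described the dimension $k^d$ as optimal. Their analysis has since been developed in [9, 11].

The stability theories for these spaces assume subdomains of size $H\lesssim k^{-1}$ or smaller [7, 9, 10, 11, 16, 18, 19]. This scale resolution assumption forces the dimension up to order $k^d$. It is not needed for approximation, and good numerical results at $kH\approx13$ are reported in [18]. To our knowledge, the lower bounds available for arbitrary $k$-dependent spaces come from approximation theory and do not exceed the order $k^{d-1}$; see, e.g., [6].

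This leads to our question. *Can an EMs space, or any other space adapted to the wavenumber, give a reliable Galerkin coarse problem for all wavenumbers up to $k$ with $o(k^d)$ unknowns?* The answer is no whenever the space depends continuously on the wavenumber.

- Theorem 5.1 shows that the least dimension of a continuous family without breakdown on $[k_1,k_2]$ is exactly the number of Neumann eigenvalues in $[k_1^2,k_2^2]$. No locality, mesh structure or approximation property is assumed.
- Theorem 5.2 shows that any fixed accuracy below 100% on the boundary costs asymptotically $\pi$ unknowns per square wavelength in two dimensions, and $4\pi/3$ per cubic wavelength in three.
- Theorems 5.3 and 5.4 show that raising the level does not rescue an EMs space with non-overlapped cores. The breakdowns persist, and the lower bound on their severity grows with $\ell$. Thus the scale resolution assumption of [10] is more than a feature of the proof.
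- Theorem 5.5 shows that, at high levels, the breakdowns disappear when the single bubble function of [10] is replaced by $O((k_2H)^d)$ of them.

The main idea is to couple the fine problem and the sign-reversed coarse problem through the boundary, in one Hermitian form. The kernel of this form consists exactly of the breakdowns. Its number of negative eigenvalues differs from the Neumann counting function by at most the coarse dimension, so eigenvalues must cross zero as $k$ increases.

Counting crossings is a classical technique. It underlies the Wittrick–Williams algorithm [24], where the poles of an exact dynamic stiffness matrix are counted by clamped eigenvalues, and Friedlander's eigenvalue inequality [8]. The relation between scattering phases and interior eigenvalues is studied in [5]. Those works concern exact solution operators, whereas our coarse problem is arbitrary. Singular finite element matrices for the impedance problem are known on special meshes [1, 2], and for a given wavenumber such meshes are exceptional [13]. The breakdowns found here cannot be perturbed away.

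Our results concern accuracy at every wavenumber of an interval, and we do not estimate the width of the affected windows. They do not cover Petrov–Galerkin, least-squares or dissipative discontinuous Galerkin formulations [15]. Nor do they imply that every hybrid method with a small coarse space fails; see Example 6.3.

Sections 2 and 3 recall the discrete problem and the preconditioner. Section 4 defines the coarse spaces, Section 5 contains the main results, and Section 6 gives explicit examples. All spaces are complex. We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $L^2(\Omega)$ and $L^2(\partial\Omega)$, linear in the first argument, with norms $\|\cdot\|$ and $\|\cdot\|_{\partial\Omega}$. We set $\|v\|_{V(D)}^2=\|\nabla v\|_{L^2(D)}^2+k^2\|v\|_{L^2(D)}^2$ and $\|\cdot\|_V=\|\cdot\|_{V(\Omega)}$. Operator norms and distances to subspaces refer to these energy norms.

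## 2 The Helmholtz problem and its discretization

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron, and let $J=[k_1,k_2]$ with $k_1\ge k_0>0$. For $k\in J$, $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$, consider
$$
-\Delta u-k^2u=f\ \text{ in }\Omega,\qquad \partial_{\mathbf n}u+\mathrm iku=g\ \text{ on }\partial\Omega .
$$
Define
$$
b_k(u,v)=(\nabla u,\nabla v)-k^2(u,v),\qquad a_k(u,v)=b_k(u,v)+\mathrm ik\langle u,v\rangle .
$$
The same definitions on a subdomain $D$, with the boundary integral over $\partial D$, give $b_{k,D}$ and $a_{k,D}$. The form $a_{k,D}$ is bounded in the energy norm by a constant $C_b(D)$ independent of $k\ge k_0$. We put $C_b=C_b(\Omega)$.

Let $V_h$ be the linear finite element space on a quasi-uniform triangulation $\mathcal T_h$. The fine problem is to find $z\in V_h$ with
$$
a_k(z,v)=(f,v)+\langle g,v\rangle\qquad\forall v\in V_h.\tag{2.1}
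$$
In Sections 4.1, 5.1 and 5.2 we also allow $h=0$, meaning $V_h=H^1(\Omega)$.

**Assumption 2.1.** Problem (2.1) is uniquely solvable for every $k\in J$.

This holds for $h=0$ and whenever $hk_2^2$ is small [20, Propositions 8.1.3 and 8.2.7]. It is in force throughout.

Let $\lambda_j^h$ be the Neumann eigenvalues in $V_h$, defined by $(\nabla\phi_j,\nabla v)=\lambda^h_j(\phi_j,v)$ for all $v\in V_h$. Put
$$
\nu(k)=\#\{j:\lambda^h_j\le k^2\},\qquad \nu^-(k)=\#\{j:\lambda^h_j<k^2\},\qquad M(J)=\nu(k_2)-\nu^-(k_1).
$$
With $B_1$ the unit ball, we have
$$
\nu(k)=(1+o(1))\,c_Wk^d,\qquad c_W=(2\pi)^{-d}|B_1||\Omega|,\qquad\text{as }k\to\infty,\ hk\to0.\tag{2.2}
$$
For $h=0$ this is Weyl's law. For $h>0$, the mean-preserving Ritz projection does not increase $\|\nabla v\|$ and has $L^2$-error at most $Ch\|\nabla v\|$. The min–max principle gives $\lambda_j^0\le\lambda_j^h\le\lambda_j^0(1-Ch(\lambda_j^0)^{1/2})^{-2}$ when $Ch(\lambda_j^0)^{1/2}<1$, and (2.2) follows.

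**Lemma 2.1 (Energy identity).** *If $z$ solves (2.1) with $f=0$, then*
$$
\|g-2\mathrm ikz\|_{\partial\Omega}=\|g\|_{\partial\Omega},\qquad a_k(v,z)=\langle v,g-2\mathrm ikz\rangle\quad\forall v\in V_h.
$$

*Proof.* Testing with $z$ gives $\operatorname{Im}\langle g,z\rangle=k\|z\|_{\partial\Omega}^2$. Hence
$$
\|g-2\mathrm ikz\|^2_{\partial\Omega}=\|g\|^2_{\partial\Omega}-4k\operatorname{Im}\langle g,z\rangle+4k^2\|z\|^2_{\partial\Omega}=\|g\|^2_{\partial\Omega}.
$$
Conjugating $b_k(z,v)=\langle g-\mathrm ikz,v\rangle$ and adding $\mathrm ik\langle v,z\rangle$ gives the second identity. ∎

We call $g-2\mathrm ikz$ the *outgoing datum*. We also need the argument of Schatz [23].

**Lemma 2.2.** *Let $X\subset U\subset H^1(D)$ be subspaces with $\dim X<\infty$. Suppose that for every $f\in L^2(D)$ there is $\zeta\in U$ with*
$$
a_{k,D}(v,\zeta)=(v,f)_D\quad\forall v\in U,\qquad \operatorname{dist}(\zeta,X)\le\frac{\|f\|_{L^2(D)}}{2kC_b(D)}.
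$$
*Then $b_{k,D}(w,w)\ge\frac12\|w\|_{V(D)}^2$ for every $w\in U$ with $a_{k,D}(w,X)=0$. The Galerkin projection from $U$ onto $X$ exists and is quasi-optimal with constant $2C_b(D)$.*

*Proof.* Take $f=w$. Then $\|w\|^2_{L^2(D)}=a_{k,D}(w,\zeta-x)$ for all $x\in X$, so $k\|w\|_{L^2(D)}\le\frac12\|w\|_{V(D)}$. Since $b_{k,D}(w,w)=\|w\|^2_{V(D)}-2k^2\|w\|^2_{L^2(D)}$, the first claim follows. Applying it to a null vector of the Galerkin matrix, and then to a Galerkin error, gives the other two. ∎

## 3 The hybrid Schwarz preconditioner

Let $\Omega_1,\dots,\Omega_N$ be overlapping convex subdomains of diameter $O(H)$, each a union of fine elements. At most $\Lambda$ of them contain any given point. Let $\chi_i$ be Lipschitz functions on $\overline\Omega$ with $0\le\chi_i\le1$, $\sum_i\chi_i=1$ and $\operatorname{supp}\chi_i\subset\overline\Omega_i$. Put $V_{h,i}=V_h|_{\Omega_i}$ and $V_{h,i}^0=V_{h,i}\cap H_0^1(\Omega_i)$.

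For $v\in V_{h,i}$, let $R_i^Tv\in V_h$ be its nodewise extension by zero, and let $\tilde R_i^Tv\in V_h$ be the nodal interpolant of $\chi_iv$. Then
$$
\sum_i\tilde R_i^T(v|_{\Omega_i})=v\qquad\forall v\in V_h.\tag{3.1}
$$
On an element $T\subset\overline\Omega_i$, subtract from $\chi_i$ its value at a vertex and use the inverse inequality. This gives
$$
\|\tilde R_i^Tv\|_{V(T)}\le C\big(\|v\|_{V(T)}+\|\nabla\chi_i\|_{L^\infty(T)}\|v\|_{L^2(T)}\big),\tag{3.2}
$$
where $C$ depends only on shape regularity.

Whenever the preconditioner is discussed, the local impedance problems are assumed uniquely solvable; this holds for small $h$. Define $Q_i:V_h\to V_{h,i}$ by
$$
a_{k,\Omega_i}(Q_iv,w)=a_k(v,R_i^Tw)\qquad\forall w\in V_{h,i}.\tag{3.3}
$$
Let $A$ be the operator of $a_k$ on $V_h$. For a coarse space $V_0\subset V_h$, let $A_0$ be its Galerkin matrix. If $A_0$ is invertible, let $Q_0$ be the Galerkin projection onto $V_0$. The preconditioner $B_{\rm hybrid}$ of [10] applies the local solves and then a coarse correction, so that
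$$
I-B_{\rm hybrid}A=(I-Q_0)\Big(I-\sum_i\tilde R_i^TQ_i\Big).\tag{3.4}
$$

## 4 Coarse spaces

### 4.1 Continuous families

A *Galerkin family* of dimension $n$ is a map $J\ni k\mapsto V_0(k)\subset V_h$ with a basis of $n$ functions that depend continuously on $k$ in $H^1(\Omega)$. We write
$$
W(k)=\{w\in V_h:\ a_k(w,v_0)=0\ \ \forall v_0\in V_0(k)\}.
$$
Our lower bound holds in a larger class.

**Definition 4.1.** A *lossless coarse problem* of dimension $n$ consists of Hermitian forms $b_k^0$ on $\mathbb C^n$ and linear maps $\gamma_k:\mathbb C^n\to L^2(\partial\Omega)$, both continuous in $k\in J$. Given $g$, it asks for $x\in\mathbb C^n$ with
$$
b_k^0(x,y)+\mathrm ik\langle\gamma_kx,\gamma_ky\rangle=\langle g,\gamma_ky\rangle\qquad\forall y\in\mathbb C^n.\tag{4.1}
$$

A Galerkin family is the case where $b^0_k$ is the restriction of $b_k$ and $\gamma_k$ is the trace. We then identify $x$ with a function $z_0\in V_0(k)$. The definition also permits real interior penalties, mass lumping in $\Omega$, and real dispersion corrections.

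### 4.2 The edge multiscale space

On each $\partial\Omega_i$ fix a $k$-independent edge space $V_{i,\ell}\subset V_{h,i}|_{\partial\Omega_i}$. In [10] it is spanned by the hierarchical bases up to level $\ell$. We call $\Omega_i$ *fully resolved* if its edge space is all of $V_{h,i}|_{\partial\Omega_i}$.

Fix also a $k$-independent space of sources $\Phi_i\subset L^2(\Omega_i)$ of dimension $m_i$. It consists of the constants in [10], and is trivial in [11]. Set
$$
X_i=\{v\in V_{h,i}:v|_{\partial\Omega_i}\in V_{i,\ell}\},\qquad Y_i=\{y\in V_{h,i}^0:y\perp\Phi_i\text{ in }L^2\},
$$
$$
E_i(k)=\{v\in X_i:\ b_{k,\Omega_i}(v,y)=0\ \ \forall y\in Y_i\},\qquad V_{h,0}(k)=\sum_i\tilde R_i^TE_i(k).\tag{4.2}
$$
If $k^2$ is not a discrete Dirichlet eigenvalue of $\Omega_i$, then $E_i(k)$ is spanned by the discrete Helmholtz-harmonic extensions of $V_{i,\ell}$ and the bubble functions with sources in $\Phi_i$. This is the construction of [10].

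**Lemma 4.1.** *There is a unique Galerkin family that agrees with (4.2) outside a finite subset of $J$.*

*Proof.* The generators just described are vectors of rational functions of $k$. Choose a maximal subset that is independent over $\mathbb C(k)$, say of size $n$. Outside a finite set it is a basis of (4.2). Multiply its exterior product by a rational function so that the entries become polynomials without a common zero. This defines a continuous curve in projective space. The curve lies in the Plücker image of the Grassmannian, since that image is closed. Finally, a continuous curve of subspaces over an interval has a continuous basis. Uniqueness follows from continuity. ∎

From now on $V_{h,0}(k)$ denotes this family. Taking limits shows that
$$
x_i(k)\in E_i(k)\text{ continuous on }J\quad\Longrightarrow\quad\sum_i\tilde R_i^Tx_i(k)\in V_{h,0}(k)\ \text{ for all }k\in J.\tag{4.3}
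$$

A *core* of $\Omega_i$ is an open set $\omega_i\subset\Omega_i$, the interior of a union of fine elements, on which $\chi_i=1$. Fix one core for each $i$, possibly empty. The cores are disjoint, and $\tilde R_j^Tv=\delta_{ij}v$ on $\omega_i$. Let $\nu_i(k)$ be the number of discrete Dirichlet eigenvalues of $\omega_i$ that are at most $k^2$.

The level enters only through the following assumption, which we invoke explicitly.

**Assumption 4.1.** With $C$ independent of $h$ and $\ell$, we have $h\le C2^{-\ell}$ and
$$
\inf_{x\in X_i}\|v-x\|_{H^1(\Omega_i)}\le C2^{-\ell/2}\|v\|_{H^{3/2}(\Omega_i)}\qquad\forall v\in H^{3/2}(\Omega_i),\ 1\le i\le N.
$$

This holds if each $V_{i,\ell}$ contains the traces of the linear finite elements on a quasi-uniform mesh of $\Omega_i$, of size comparable to $2^{-\ell}H$, which $\mathcal T_h$ refines. Some or all subdomains may be fully resolved.

## 5 Breakdown analysis

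We first identify the breakdowns with the kernel of a Hermitian form. We then count them for general families and for EMs spaces.

### 5.1 Breakdowns as eigenvalue crossings

Fix a lossless coarse problem. Let $\mathcal B(k)$ be the space of pairs $(z,x)\in V_h\times\mathbb C^n$ that solve (2.1) and (4.1), with $f=0$ and a common datum $g$, and have opposite outgoing data:
$$
g-2\mathrm ik\gamma_kx=-(g-2\mathrm ikz),\qquad\text{that is,}\qquad g=\mathrm ik(z+\gamma_kx).\tag{5.1}
$$
We call $k$ a *breakdown of multiplicity* $\mu(k)=\dim\mathcal B(k)$ if $\mu(k)>0$.

**Lemma 5.1 (Meaning of a breakdown).**

1. *If the matrix of (4.1) is singular, then $k$ is a breakdown. At any other breakdown there is $g\ne0$ whose fine and coarse solutions satisfy*
$$
k\|z-\gamma_kx\|_{\partial\Omega}=\|g\|_{\partial\Omega}\ge k\|z\|_{\partial\Omega}.\tag{5.2}
$$
2. *For a Galerkin family, these solutions also satisfy*
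$$
\|z-z_0\|_V\,\operatorname{dist}(z,V_0(k))\ge\frac{\|g\|_{\partial\Omega}^2}{C_bk}.\tag{5.3}
$$
3. *For a Galerkin family, $k$ is not a breakdown if $b_k$ is nondegenerate on $W(k)$.*

*Proof.* A null vector $x$ of (4.1) has $\gamma_kx=0$, as one sees by taking $y=x$ and imaginary parts. So $(0,x)\in\mathcal B(k)$. For any pair in $\mathcal B(k)$, (5.1) gives $\mathrm ik(z-\gamma_kx)=-(g-2\mathrm ikz)$, and (5.2) follows from Lemma 2.1. If the pair is nonzero and $g=0$, then $z=0$ and $x$ is a null vector. This proves part 1.

In the Galerkin case, $w=z-z_0$ lies in $W(k)$. For all $v_0\in V_0(k)$,
$$
k^{-1}\|g\|^2_{\partial\Omega}=k\|w\|_{\partial\Omega}^2=\operatorname{Im}a_k(w,w)=\operatorname{Im}a_k(w,z-v_0)\le C_b\|w\|_V\|z-v_0\|_V,
$$
which is part 2.

For part 3, let $(z,z_0)\in\mathcal B(k)$ and $w'\in W(k)$. By (2.1) and (5.1), $b_k(z,w')=\mathrm ik\langle z_0,w'\rangle$. Conjugating $a_k(w',z_0)=0$ gives $b_k(z_0,w')=\mathrm ik\langle z_0,w'\rangle$. Hence $b_k(w,w')=0$ for all $w'\in W(k)$, and so $w=0$. Then $g=0$ by (5.2), and $z=z_0=0$. ∎

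The energy identity holds for (4.1) as well. Thus $k\|z-\gamma_kx\|_{\partial\Omega}\le\|g\|_{\partial\Omega}$ for every datum, and (5.2) is the largest error possible.

On $V_h\times\mathbb C^n$ define
$$
q_k\big((z,x),(v,y)\big)=b_k(z,v)-b_k^0(x,y)-\mathrm ik\langle\gamma_kx,v\rangle+\mathrm ik\langle z,\gamma_ky\rangle .\tag{5.4}
$$

**Lemma 5.2 (Crossing lemma).** *The form $q_k$ is Hermitian, with kernel $\mathcal B(k)$. If $q_{k_2}$ is nonpositive on a subspace of dimension $p$, then*
$$
\sum_{k\in J}\mu(k)\ge p-n-\nu^-(k_1).
$$

*Proof.* Exchanging the arguments and conjugating interchanges the last two terms of (5.4), so $q_k$ is Hermitian. A pair lies in its kernel exactly when
$$
b_k(z,v)=\mathrm ik\langle\gamma_kx,v\rangle\quad\forall v,\qquad b_k^0(x,y)=\mathrm ik\langle z,\gamma_ky\rangle\quad\forall y .
$$
Add $\mathrm ik\langle z,v\rangle$ to the first equation and $\mathrm ik\langle\gamma_kx,\gamma_ky\rangle$ to the second. They become (2.1) and (4.1) with $f=0$ and $g=\mathrm ik(z+\gamma_kx)$. So the kernel is $\mathcal B(k)$.

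Let $\sigma_1(k)\le\sigma_2(k)\le\cdots$ be the min–max values of $q_k$ for the fixed norm $(\|z\|^2_{H^1(\Omega)}+|x|^2)^{1/2}$. They are continuous in $k$, because $q_k$ is norm continuous. For $h>0$ they are the eigenvalues of $q_k$. For $h=0$, the form is represented by the identity plus a compact operator, so the values below $1$ are exactly its eigenvalues below $1$, with multiplicity. In both cases exactly $\mu(k)$ of the values vanish at $k$.

By hypothesis, $\sigma_j(k_2)\le0$ for $j\le p$. On the other hand, $q_{k_1}$ is nonnegative on
$$
\{(z,0):\ (z,\phi_j)=0\text{ whenever }\lambda_j^h<k_1^2\},
$$
which has codimension $n+\nu^-(k_1)$. Hence $\sigma_j(k_1)\ge0$ for $j>n+\nu^-(k_1)$. Every $\sigma_j$ with $n+\nu^-(k_1)<j\le p$ therefore vanishes somewhere in $J$. ∎

### 5.2 The optimal dimension

For the upper bounds we prescribe the complement $W$ first, as in the orthogonal decomposition method [22]. Let $W\subset V_h$ be the common kernel of $n$ linearly independent bounded linear functionals $F_j$, independent of $k$. Define
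$$
V_0(k)=\operatorname{span}\{\zeta_1(k),\dots,\zeta_n(k)\},\qquad a_k(v,\zeta_j(k))=F_j(v)\quad\forall v\in V_h.\tag{5.5}
$$
By Assumption 2.1 this is a Galerkin family of dimension $n$, and $W(k)=W$ for all $k\in J$.

**Theorem 5.1 (Exact threshold).** *Every lossless coarse problem of dimension $n$ on $J$ satisfies*
$$
\sum_{k\in J}\mu(k)\ge M(J)-n .
$$
*There is a Galerkin family of dimension $M(J)$ with no breakdown in $J$.*

*Proof.* The form $q_{k_2}$ is nonpositive on $\operatorname{span}\{(\phi_j,0):\lambda_j^h\le k_2^2\}$. Lemma 5.2 with $p=\nu(k_2)$ gives the inequality.

For the second claim, use (5.5) with the functionals $(\cdot,\phi_j)$ for $\lambda_j^h\in[k_1^2,k_2^2]$. All other eigenfunctions lie in $W$. For each of them, $b_k(w,\phi_j)=(\lambda^h_j-k^2)(w,\phi_j)$ with $\lambda^h_j\ne k^2$. So $b_k$ is nondegenerate on $W$, and Lemma 5.1(3) applies. ∎

Absence of breakdown is a weak requirement. Asymptotically, actual accuracy costs no more. For $0<\tau<1$, let $n_\tau(J)$ be the least dimension of a lossless coarse problem that is uniquely solvable for all $k\in J$ and satisfies, for $f=0$,
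$$
k\|z-\gamma_kx\|_{\partial\Omega}\le\tau\|g\|_{\partial\Omega}\qquad\forall k\in J,\ g\in L^2(\partial\Omega).\tag{5.6}
$$

**Theorem 5.2 (Weyl asymptotics).** *Fix $k_1$ and $\tau\in(0,1)$. As $k_2\to\infty$ with $hk_2\to0$, under Assumption 2.1,*
$$
n_\tau(J)=(1+o(1))\,c_Wk_2^d .
$$
*These asymptotics are attained by Galerkin families.*

*Proof.* By Lemma 5.1(1), unique solvability and (5.6) exclude breakdowns. The lower bound follows from Theorem 5.1 and (2.2).

For the upper bound, let $0<\theta\le1$ and take a quasi-uniform mesh of $\partial\Omega$ of size $\eta$. Let $W$ consist of the $w\in V_h$ that have mean zero on every element $F$ of this mesh and are orthogonal to all $\phi_j$ with $\lambda_j^h\le(1+\theta)k_2^2$. For $w\in W$ and $k\in J$ we have $\|\nabla w\|^2\ge(1+\theta)k^2\|w\|^2$, and therefore
$$
b_k(w,w)\ge\tfrac\theta3\|w\|_V^2 .
$$
The mean value conditions and the trace theorem give
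$$
\|w\|_{\partial\Omega}^2=\sum_F\frac1{2|F|}\int_F\!\int_F|w(s)-w(t)|^2\,ds\,dt\le C\eta\,|w|^2_{H^{1/2}(\partial\Omega)}\le C_1\eta\|w\|_V^2,
$$
where $C_1$ depends only on $\Omega$ and $k_0$.

Define $V_0(k)$ by (5.5). By Lemma 5.1, its Galerkin matrix is invertible. The error $w=z-z_0$ lies in $W$, so Lemma 2.1 gives
$$
\tfrac\theta3\|w\|_V^2\le\operatorname{Re}a_k(w,w)=\operatorname{Re}a_k(w,z)\le\|w\|_{\partial\Omega}\|g\|_{\partial\Omega}.
$$
Hence $\|w\|_{\partial\Omega}\le3C_1\eta\theta^{-1}\|g\|_{\partial\Omega}$, and (5.6) holds for $\eta=\tau\theta/(3C_1k_2)$. The dimension is at most
$$
\nu\big(\sqrt{1+\theta}\,k_2\big)+C\big(k_2/(\tau\theta)\big)^{d-1}.
$$
With $\theta=k_2^{-1/d}$ the second term is $O(k_2^{d-1/d})$, and (2.2) completes the proof. ∎

**Remark 5.1.** The obstruction is already present on short intervals. On the unit cube with $h=0$, lattice point counting gives $M([k,k+t])\ge c\,tk^{d-1}$ for $t_0\le t\le k$. So if $kH$ is large, a Galerkin family with $O(k^{d-1}/H)$ unknowns breaks down in $[k,k+C/H]$. This applies, for example, to the plane wave partition of unity method [21] with a fixed mesh and $O((kH)^{d-1})$ fixed directions.

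### 5.3 Breakdown of the edge multiscale space

Theorem 5.1 gives nothing once the level is so high that $n\ge M(J)$. The next result shows that additional edge functions do not help.

**Theorem 5.3 (Breakdown at every level).** *For any edge spaces, the family $V_{h,0}(k)$ satisfies*
$$
\sum_{k\in J}\mu(k)\ \ge\ M_{\rm core}:=\sum_{i=1}^N\big(\nu_i(k_2)-m_i\big)_+-\nu^-(k_1).
$$
*If all subdomains are fully resolved, then $\mu(k)=\dim\ker A_0(k)$, so $B_{\rm hybrid}$ is undefined at every breakdown.*

*Proof.* Take the span of the discrete Dirichlet eigenfunctions of $\omega_i$ with eigenvalue at most $k_2^2$, extended by zero. Let $Z_i$ be its subspace orthogonal to $\Phi_i$, and put $Z=\bigoplus_iZ_i$. Then $\dim Z\ge\sum_i(\nu_i(k_2)-m_i)_+$. Functions in $Z$ vanish on $\partial\Omega$, and $b_{k_2}\le0$ on $Z$ because the cores are disjoint.

Let $y\in Z_i$ and $v_j\in E_j(k)$. Since $Z_i\subset Y_i$,
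$$
b_k(\tilde R_j^Tv_j,y)=\delta_{ij}\,b_{k,\Omega_i}(v_i,y)=0 .
$$
By continuity, $b_k(v_0,y)=0$ for all $k\in J$, $v_0\in V_{h,0}(k)$ and $y\in Z$. For $v_0\in V_{h,0}(k_2)$ and $y\in Z$, the boundary terms of (5.4) cancel on the pair $(y+v_0,v_0)$. Thus
$$
q_{k_2}\big((y+v_0,v_0),(y+v_0,v_0)\big)=b_{k_2}(y+v_0,y+v_0)-b_{k_2}(v_0,v_0)=b_{k_2}(y,y)\le0 .
$$
These pairs form a space of dimension $\dim Z+n$, and Lemma 5.2 gives the count.

Now let all subdomains be fully resolved, and let $(z,z_0)\in\mathcal B(k)$. Every fine solution with $f=0$ restricts to an element of each $E_i(k)$. So $z\in V_{h,0}(k)$ by (3.1) and (4.3). Then $z-z_0\in\ker A_0$, and it has zero trace. By (5.2), $g=0$ and hence $z=0$. Thus $\mathcal B(k)=\{0\}\times\ker A_0$. ∎

**Remark 5.2.** Theorems 5.1 and 5.3 use only the Hermitian structure of $b_k$ and Assumption 2.1. With the corresponding eigenvalues, they remain valid for real, bounded, uniformly positive coefficients, and for Lipschitz domains with sound-soft or sound-hard perforations.

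We next quantify the breakdowns. In the rest of this section $J$, the subdomains and the partition of unity are fixed. The constants $c$, $C$, $\ell_0$ and $\ell_1$ may depend on them, on mesh regularity and on the constant in Assumption 4.1. They are independent of $h$, $\ell$ and $k\in J$.

The approximation estimates of [10] require scale resolution. The following lemma does not.

**Lemma 5.3 (Approximation).** *Let Assumption 4.1 hold and $\ell\ge\ell_0$. Let $z$ solve (2.1), or its adjoint $a_k(v,z)=(v,f)+\langle v,g\rangle$. Then $\|z\|_V\le C(\|f\|+\|g\|_{\partial\Omega})$. Moreover, there are $x_i\in X_i$, continuous in $k$ for fixed data, with*
$$
b_{k,\Omega_i}(x_i,y)=(f,y)_{\Omega_i}\quad\forall y\in V^0_{h,i},\qquad
\Big\|z-\sum_i\tilde R_i^Tx_i\Big\|_V\le C2^{-\ell/2}\big(\|f\|+\|g\|_{\partial\Omega}\big).
$$

*Proof.* On a bounded Lipschitz domain $D$, a function $u\in H^1(D)$ with $\Delta u\in L^2(D)$ and $\partial_{\mathbf n}u\in L^2(\partial D)$ lies in $H^{3/2}(D)$, with norm bounded by these three norms [3, 17]. Let $D$ be $\Omega$ or one of the $\Omega_i$. The continuous impedance problem on $D$ and its adjoint are well posed, uniformly on the compact interval $J$. Their solutions are therefore bounded in $H^{3/2}(D)$ by the $L^2$-norms of the data.

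By Assumption 4.1 and standard interpolation, Lemma 2.2 applies for $\ell\ge\ell_0$ both to $V_h\subset H^1(\Omega)$ and to $X_i\subset H^1(\Omega_i)$. Let $u$ be the continuous counterpart of $z$. Using complex conjugation in the adjoint case, we obtain
$$
\|u-z\|_V\le Ch^{1/2}\|u\|_{H^{3/2}(\Omega)}\le C2^{-\ell/2}\big(\|f\|+\|g\|_{\partial\Omega}\big).
$$
This also bounds $\|z\|_V$.

Let $x_i$ be the Galerkin projection of $z|_{\Omega_i}$ onto $X_i$ for the form $a_{k,\Omega_i}$. It is continuous in $k$. Since $V_{h,i}^0\subset X_i$, we have $b_{k,\Omega_i}(x_i,y)=b_{k,\Omega_i}(z,y)=(f,y)_{\Omega_i}$ for $y\in V^0_{h,i}$. Quasi-optimality gives
$$
\|z-x_i\|_{V(\Omega_i)}\le C\big(\|z-u\|_{V}+2^{-\ell/2}\|u\|_{H^{3/2}(\Omega)}\big).
$$
Now apply (3.1) and (3.2). ∎

**Theorem 5.4 (Growth with the level).** *Let Assumption 4.1 hold and $\ell\ge\ell_0$. At every breakdown $k\in J$ of $V_{h,0}$, either $A_0$ is singular, or there is a solution $z\ne0$ of (2.1) with $f=0$ such that*
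$$
\|z-Q_0z\|_V\ge c\,2^{\ell/2}\|z\|_V,\qquad \|z-Q_0z\|_V\ge c\,2^{\ell}\operatorname{dist}(z,V_{h,0}).\tag{5.7}
$$
*In the second case $\|I-Q_0\|\ge c2^\ell$. If, in addition, every subdomain whose closure meets $\partial\Omega$ is fully resolved, then*
$$
\|(I-B_{\rm hybrid}A)z\|_V\ge c\,2^{\ell/2}\|z\|_V .
$$

*Proof.* Suppose $A_0$ is invertible, and take $g$ and $z$ from Lemma 5.1. Since $f=0$, the functions $x_i$ of Lemma 5.3 lie in $E_i(k)$. By (4.3),
$$
\operatorname{dist}(z,V_{h,0})\le C2^{-\ell/2}\|g\|_{\partial\Omega}.
$$
Then (5.3) gives $\|z-Q_0z\|_V\ge c2^{\ell/2}\|g\|_{\partial\Omega}$. Together with $\|z\|_V\le C\|g\|_{\partial\Omega}$, these bounds prove (5.7). The norm bound follows because $I-Q_0$ annihilates $V_{h,0}$.

By (3.3), $a_{k,\Omega_i}(Q_iz,w)=\langle g,R_i^Tw\rangle$. If $\overline\Omega_i$ does not meet $\partial\Omega$, the right-hand side vanishes and $Q_iz=0$. Otherwise it vanishes for $w\in V^0_{h,i}$, and full resolution gives $Q_iz\in E_i(k)$. Thus $\sum_i\tilde R_i^TQ_iz\in V_{h,0}$ by (4.3). Now (3.4) yields $(I-B_{\rm hybrid}A)z=z-Q_0z$. ∎

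### 5.4 Removing the breakdowns

By Theorem 5.3, a family without breakdown needs at least $\sum_i\nu_i(k_2)-\nu^-(k_1)$ bubble functions. For cubic cores of size comparable to $H$, with $k_1\ll k_2$, $k_2H\gg1$ and $hk_2\ll1$, this is of order $(k_2H)^d$ per subdomain. We show that this order suffices, using fixed-interface modes as in component mode synthesis [4].

Assume that
$$
\|\nabla\chi_i\|_{L^\infty(T)}\operatorname{dist}(x,\partial\Omega_i)\le C_G\qquad\text{for all elements }T\subset\overline\Omega_i\text{ and }x\in T.\tag{5.8}
$$
This holds if, for some $\delta\ge h$, the gradient of $\chi_i$ is $O(1/\delta)$ and is supported within distance $O(\delta)$ of $\partial\Omega_i$.

**Theorem 5.5.** *Let Assumption 4.1 and (5.8) hold. There is $C_*$, depending only on $C_b$, $C_G$, $\Lambda$ and shape regularity, with the following property. Let $\kappa=C_*k_2$, and let $\Phi_i$ be spanned by the Dirichlet eigenfunctions of $-\Delta$ on $\Omega_i$ with eigenvalue at most $\kappa^2$. Then $m_i\le(\kappa\operatorname{diam}\Omega_i/\pi)^d$. For $\ell\ge\ell_1$, the family $V_{h,0}$ has no breakdown in $J$, and $\|I-Q_0\|\le2C_b$ on $J$.*

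*Proof.* The bound on $m_i$ follows by comparison with a cube containing $\Omega_i$. Take $C_*\ge2$. For $y\in Y_i$ we have $\kappa\|y\|\le\|\nabla y\|$, so $b_{k,\Omega_i}(y,y)\ge\frac34\|\nabla y\|^2$.

Let $z$ be the discrete adjoint solution with data $(f,0)$, and take $x_i$ from Lemma 5.3. Let $y_i\in Y_i$ solve $b_{k,\Omega_i}(y_i,y)=(f,y)_{\Omega_i}$ for all $y\in Y_i$. Then $x_i-y_i\in E_i(k)$ is continuous in $k$, and
$$
\|\nabla y_i\|\le\tfrac43\kappa^{-1}\|f\|_{L^2(\Omega_i)} .
$$
Hardy's inequality on the convex set $\Omega_i$ reads $\|y_i/\operatorname{dist}(\cdot,\partial\Omega_i)\|\le2\|\nabla y_i\|$. With (3.2), (5.8) and finite overlap it gives
$$
\Big\|\sum_i\tilde R_i^Ty_i\Big\|_V\le C_2\kappa^{-1}\|f\|,
$$
where $C_2$ depends only on $C_G$, $\Lambda$ and shape regularity. By (4.3),
$$
\operatorname{dist}(z,V_{h,0})\le\big(C_2\kappa^{-1}+C2^{-\ell/2}\big)\|f\| .
$$
For $C_*\ge4C_bC_2$ and large $\ell$, this is at most $\|f\|/(2C_bk_2)$. Lemma 2.2 with $U=V_h$ gives the norm bound and the coercivity of $b_k$ on $W(k)$. Lemma 5.1(3) then excludes breakdowns. ∎

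## 6 Explicit examples

**Example 6.1 (Cubic partitions).** Divide $\Omega=(0,1)^d$ into $N=H^{-d}$ cubes, and enlarge each within $\Omega$ by $\delta<H/2$ in every coordinate direction. The concentric cubes of side $L=H-2\delta$ are cores for every admissible partition of unity. Take $m_i=1$, as in [10], and
$$
k_1=\frac{\pi}{H},\qquad k_2>\frac{\pi\sqrt{d+3}}{H-2\delta}.
$$
The first Dirichlet eigenvalue of a core is simple. The second is $\pi^2(d+3)/L^2$, with multiplicity $d$. So $\nu_i(k_2)\ge d+1$ for small $h$.

The continuous Neumann eigenvalues of $\Omega$ are $\pi^2|\alpha|^2$ with $\alpha\in\mathbb N_0^d$. Those below $k_1^2$ have all $\alpha_r<1/H$, so $\nu^-(k_1)\le N$. Theorem 5.3 therefore gives at least $(d-1)N$ breakdowns in $J$ at every level, counted with multiplicity.

In two dimensions with small overlap, the threshold is $k_2H\approx\pi\sqrt5\approx7.02$. The experiments in [10] have $kH<5.1$ and do not reach it.

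**Example 6.2 (The bad set can be finite).** Theorem 5.1 and its proof also hold for $\Omega=(0,1)$. Let $h=0$ and $V_0(k)=\operatorname{span}\{\cos kx,\sin kx\}$. A null vector of $A_0$ must vanish at both endpoints. Conversely, integration by parts shows that $\sin kx$ is a null vector when $k\in\pi\mathbb N$.

At all other wavenumbers the Galerkin solution is exact for $f=0$. Hence $\sum_k\mu(k)=M(J)$, against the lower bound $M(J)-2$. In particular, accuracy for almost every $k$ does not force a large dimension.

**Example 6.3 (The role of the physical boundary).** Cover $(0,1)$ by two subdomains, each containing one endpoint in its closure. Let $\psi_i$ be the discrete Helmholtz-harmonic function on $\Omega_i$ that equals $1$ and satisfies the homogeneous impedance condition at that endpoint. Put $V_0=\operatorname{span}\{\tilde R_1^T\psi_1,\tilde R_2^T\psi_2\}$.

No nonzero element of $V_0$ has zero trace, so $A_0$ is invertible for all $k$. By (3.3), $v|_{\Omega_i}-Q_iv$ is a multiple of $\psi_i$. Hence $B_{\rm hybrid}=A^{-1}$ for all $k$, with two coarse unknowns.

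So a hypothesis at the boundary is needed to pass from a breakdown to a failure of the hybrid iteration. The methods of [18, 19] build the impedance condition into their local spaces in this way, and our results do not show that they fail.

## 7 Conclusion

A lossless coarse problem that varies continuously with the wavenumber needs one unknown for each Neumann eigenvalue it passes without breakdown. In this sense $k^d$ is the optimal order of the coarse dimension, and the optimal constant is Weyl's. For EMs spaces with cores, edge functions cannot substitute for the bubble functions that this count requires.

Three questions remain open.

1. How wide are the windows of inaccuracy around the breakdowns?
2. Does the hybrid estimate in Theorem 5.4 hold when the boundary subdomains have the same level as the others? In that case we have proved only the instability of the coarse projection.
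3. For $d\ge2$, can local spaces that satisfy the impedance condition give a stable Galerkin coarse problem at every wavenumber without scale resolution?
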